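\documentclass[11pt, notitlepage]{article}
\usepackage[letterpaper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\WINT}{\operatorname{WINT}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}

\title{Sharp Worst-case Error Bounds for Online Learning\\ of Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online learning, a learner predicts the values of a hidden function one input at a time. Let $\F_q$ be the class of absolutely continuous $f:[0,1]\to\mathbb R$ with $\|f'\|_q\le1$, and let $\opt_p(\F_q)$ be the optimal worst-case sum of $p^{\text{th}}$ powers of the prediction errors. Xie (2025) proved that $\opt_{1+\delta}(\F_{1+\epsilon})=O(\min(\delta,\epsilon)^{-1})$ for $\delta,\epsilon\in(0,1)$. We show that the true order is $\epsilon^{-1}+(\delta\epsilon)^{-1/2}$, and that $\opt_p(\F_{1+\epsilon})=\Theta(1+(\epsilon p^2\ln p)^{-1})$ for $p\ge2$. With the known results for $q\ge2$, this determines $\opt_p(\F_q)$ up to an absolute constant factor for all $p,q>1$, solving a problem of Xie.

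We also find the leading constants, determining $\opt_p(\F_q)$ up to a factor $1+o(1)$ in every regime in which it tends to infinity. Finally, we prove that the threshold in $p$ for $\opt_p(\F_{1+\epsilon})=1$ is asymptotic to $\sqrt{2/(\epsilon\log_2(1/\epsilon))}$, improving the bound $2+1/\epsilon$ of Geneson and Zhou (2023).

\emph{Keywords:} online learning, smooth functions, worst-case error, sharp constants, martingales
\end{abstract}

\section{Introduction}

Suppose that a surveyor must estimate the depth of a river at a sequence of places, and takes a measurement after each estimate. If the riverbed is not too rough, the early measurements should help with the later estimates, even when the places are chosen as unhelpfully as possible. How much error can accumulate? Kimber and Long \cite{kl} made this question precise by carrying the mistake-bound model \cite{angluin,littlestone} over to smooth real functions. Their model was studied further in \cite{long,g21,gz,xie}.

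The problem has two parameters. An exponent $p$ sets the penalty for an error, and an exponent $q$ measures the smoothness of the hidden function. The total penalty can be kept bounded exactly when both exceed $1$ \cite{kl,xie}. In this paper we determine how large it is.

\subsection{Definitions}

For $1\le q\le\infty$, let $\F_q$ consist of the absolutely continuous $f:[0,1]\to\mathbb R$ with $\|f'\|_q\le1$. These classes shrink as $q$ grows. In trial $t=0,1,\ldots,n$, a deterministic algorithm $A$ receives $x_t\in[0,1]$, predicts $\hat y_t$, and is told $f(x_t)$. Its error is $e_t=|\hat y_t-f(x_t)|$. Following \cite{gz,xie}, we set
\[
\mathscr L_p(A,\F_q)=\sup\sum_{t=1}^n e_t^p,\qquad \opt_p(\F_q)=\inf_A\mathscr L_p(A,\F_q),
\]
where the supremum is over all $f\in\F_q$ and all finite input sequences. A repeated input can be answered without error, so we assume that the inputs are distinct. The functions $\pm x$ show that $\opt_p(\F_q)\ge1$. Throughout, $p,q>1$ and
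\[
\delta=p-1,\qquad \epsilon=q-1,\qquad r=\frac q{q-1}\quad(r=1\text{ if }q=\infty).
\]

A trial $t\ge1$ is \emph{interior} if $x_t$ lies between two earlier inputs, and \emph{exterior} otherwise. A \emph{cell} is an interval whose endpoints are adjacent inputs at some time. An exterior trial creates a \emph{root} cell. An interior trial splits a cell $I_t$ into its left and right \emph{children} $I_t^-$ and $I_t^+$, and we write $\ell_t=|I_t|$ and $\lambda_t=|I_t^-|/\ell_t$. Cells that are never split are \emph{leaves}. Ignoring endpoints, any two cells are nested or disjoint. Put
\[
\Delta(I)=\int_If',\qquad \nu(I)=\int_I|f'|,\qquad w(I)=\ln\frac{|\text{parent of }I|}{|I|},
\]
with $w(I)=0$ for roots. H\"older's inequality gives $\nu([0,1])\le1$ and, for finite $q$,
\begin{equation}\label{holder}
\nu(I)^q|I|^{-\epsilon}\le\int_I|f'|^q .
\end{equation}
For a function $\Psi$ of cells and an interior trial $t$, let $\nabla_t\Psi=\Psi(I_t^-)+\Psi(I_t^+)-\Psi(I_t)$. These increments telescope:
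\begin{equation}\label{tele}
\sum_{t\text{ interior}}\nabla_t\Psi=\sum_{I\text{ leaf}}\Psi(I)-\sum_{K\text{ root}}\Psi(K).
\end{equation}

On an exterior trial, all of our algorithms predict the value at the nearest earlier input. The error is $|\Delta(K)|$ for the new root $K$, so exterior trials contribute at most $1$ in total. On an interior trial, an algorithm may choose weights $\beta(I_t^\pm)\ge0$ with sum $1$ and predict $\beta(I_t^-)f(\min I_t)+\beta(I_t^+)f(\max I_t)$. Then
\begin{equation}\label{signed}
f(x_t)-\hat y_t=\beta(I_t^-)\Delta(I_t^-)-\beta(I_t^+)\Delta(I_t^+),
\end{equation}
and in particular $e_t\le1$. The choice $\beta(I_t^+)=\lambda_t$ is the linear interpolation algorithm LININT of \cite{kl}.

\subsection{The Order of the Worst-case Error}

Kimber and Long \cite{kl} proved that $\opt_p(\F_q)=1$ for $p,q\ge2$. For $\delta\in(0,1)$ and $2\le q\le\infty$, it is known that $\opt_{1+\delta}(\F_q)=\Theta(\delta^{-1/2})$ uniformly in $q$ \cite{g21,gz}. For $q\in(1,2)$, Geneson and Zhou \cite{gz} proved that
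\begin{equation}\label{gzlower}
\opt_p(\F_q)\ge\frac{q}{p\,2^p\,\e\,\epsilon\ln2}\qquad(p>1),
\end{equation}
and that $\opt_p(\F_q)\le1/\epsilon$ for $p\ge2$. The main theorem of Xie \cite{xie} is the bound $\opt_{1+\delta}(\F_{1+\epsilon})=O(\min(\delta,\epsilon)^{-1})$ for $\delta,\epsilon\in(0,1)$. Later work has treated unbounded domains \cite{gsw} and multivariable Lipschitz classes \cite{dmm}, but to our knowledge the bounds above have not been improved.

When $\delta\ll\epsilon$, they leave a large gap. For example, at $\delta=\epsilon^2$ they place the answer between $\epsilon^{-1}$ and $\epsilon^{-2}$. We close the gap by improving both sides.

\begin{thm}\label{order}
For $\delta,\epsilon\in(0,1)$, we have $\displaystyle\opt_{1+\delta}(\F_{1+\epsilon})=\Theta\Big(\frac1\epsilon+\frac1{\sqrt{\delta\epsilon}}\Big)$.
\end{thm}

A different interpolation rule handles the remaining exponents.

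\begin{thm}\label{largep}
For $p\ge2$ and $\epsilon\in(0,1)$, we have $\displaystyle\opt_p(\F_{1+\epsilon})=\Theta\Big(1+\frac1{\epsilon p^2\ln p}\Big)$.
\end{thm}

The implied constants are absolute. Together with the results for $q\ge2$, these theorems give the matching bounds for all $p$ and $q$ asked for in \cite[Section 5]{xie}.

\subsection{Leading Constants}

To state the exact asymptotics, we need three quantities. The first is
\begin{equation}\label{cp}
c_p=\Big[\min_{0<\lambda<1}\Big(\big(\ln\tfrac1\lambda\big)^{1/p}+\big(\ln\tfrac1{1-\lambda}\big)^{1/p}\Big)\Big]^{-p},
\end{equation}
which equals $1/(2^p\ln2)$ for $p\le2$. The second is $\|Z\|_r=(\E|Z|^r)^{1/r}$, where $Z$ is a standard normal variable. For the third, let $H(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$, $h(\theta)=H(\frac{1+\theta}2)$ and $D(\theta)=\ln2-h(\theta)$. Given $\tau>0$, put
\[
a_\tau(y)=\max_{0\le\theta\le1}\frac{\theta/2+\tau y\,h(\theta)}{D(\theta)+\tau h(\theta)} .
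\]
Let $\psi:\mathbb R\to\mathbb R$ solve $\psi'=a_\tau(\psi)$ with $\psi(0)=0$, and define $\Phi(\tau)=\lim_{z\to\infty}\e^{-z}\psi(z)$. We will see that this limit exists and is positive and finite.

\begin{thm}\label{asymp}
The following hold along any sequence of pairs $(p,q)$.
\begin{enumerate}
\item[(i)] If $\delta/\epsilon\to\infty$ and $\epsilon p^2\ln(2p)\to0$, then $\displaystyle\opt_p(\F_q)\sim\frac{c_p}{\e\,p\,\epsilon}$.
\item[(ii)] If $r\delta\to0$, with $q=\infty$ allowed, then $\displaystyle\opt_p(\F_q)\sim\frac{\|Z\|_r}{\sqrt{8\delta\ln2}}$.
\item[(iii)] If $\epsilon\to0$ and $\delta/\epsilon$ stays in a compact subset of $(0,\infty)$, then $\displaystyle\opt_p(\F_q)\sim\frac{\Phi(\delta/\epsilon)}\epsilon$.
\end{enumerate}
Every sequence along which $\opt_p(\F_q)\to\infty$ has a subsequence of one of these three kinds.
\end{thm}

Part (i) includes the limit $q\to1$ with $p$ fixed, and shows that \eqref{gzlower} is then asymptotically exact for $p\le2$. Part (ii) includes the limit $p\to1$ with $q$ fixed. It is new even for $q\ge2$, where Geneson \cite{g21} asked for the constants to be narrowed. For instance,
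\[
\opt_{1+\delta}(\F_2)\sim(8\delta\ln2)^{-1/2},\qquad\opt_{1+\delta}(\F_\infty)\sim(4\pi\delta\ln2)^{-1/2}.
\]
The closest earlier result is that of Long \cite{long}, who showed that the optimal sum of absolute errors for $\F_2$ over $n$ trials is $\frac12\sqrt{\log_2n}\pm O(1)$.

\subsection{When the Worst-case Error Equals One}

Geneson and Zhou \cite{gz} proved that $\opt_p(\F_{1+\epsilon})=1$ for $p\ge2+1/\epsilon$, and Xie \cite{xie} asked for further such pairs. We locate the boundary of this region asymptotically.

\begin{thm}\label{threshold}
For every $\gamma\in(0,1)$ and all sufficiently large $p$,
\[
\opt_p(\F_{1+\epsilon})=1\ \text{ if }\ \epsilon\ge\frac{1+\gamma}{p^2\log_2p},\qquad
\opt_p(\F_{1+\epsilon})>1\ \text{ if }\ \epsilon\le\frac{1-\gamma}{p^2\log_2p}.
\]
Hence $\inf\{p:\opt_p(\F_{1+\epsilon})=1\}\sim\sqrt{2/(\epsilon\log_2(1/\epsilon))}$ as $\epsilon\to0$.
\end{thm}

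\subsection{Order of Results}

Section \ref{s2} proves Theorem \ref{order}. Section \ref{s3} introduces the new interpolation rule and proves Theorems \ref{largep} and \ref{asymp}(i). Sections \ref{s4} and \ref{s5} prove the rest of Theorem \ref{asymp}, and Section \ref{s6} proves Theorem \ref{threshold}. Section \ref{s7} lists open problems.

\section{Matching Bounds on $\opt_p(\F_q)$ for $p,q\in(1,2)$}\label{s2}

For the upper bound we use LININT. As in \cite{g21,gz,xie}, we combine two telescoping estimates by H\"older's inequality. Our first two lemmas are variants of Lemmas 2.3 and 2.6 of \cite{xie}, which have antecedents in \cite{kl}. The gain comes from keeping the two exponents separate, so that one estimate costs $1/\epsilon$ and the other costs $1/\delta$.

In the next three lemmas, $q\in(1,2]$, $f\in\F_q$, and the algorithm is LININT. For an interior trial, let $d_t$ be the length of the shorter child of $I_t$. Let $m_t$ and $m_t'$ be the slopes of the chords of $f$ over $I_t$ and over that child, and let $s_t=\max(|m_t|,|m_t'|)$. Then
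\[
e_t=d_t|m_t'-m_t|\le2s_td_t,\qquad s_td_t\le1 .
\]
Sums run over the interior trials with $s_t>0$, as the other interior trials have no error.

\begin{lem}\label{action}
Let $J(I)=|\Delta(I)|^q|I|^{-\epsilon}$. Then $\displaystyle\nabla_tJ\ge\frac\epsilon2\cdot\frac{e_t^2}{s_t^{1-\epsilon}d_t}\ge\frac\epsilon2e_t^2$.
\end{lem}

\begin{proof}
Let $R(u)\ge0$ be the difference between $|u|^q$ and its tangent line at $m_t$. The length-weighted average of the slopes over the two children is $m_t$. Hence $\nabla_tJ$ is the sum, over the children, of the length times $R$ of the slope. The derivative of $|u|^q$ is absolutely continuous, and the second derivative is at least $\epsilon s_t^{\epsilon-1}$ almost everywhere on $[-s_t,s_t]$. So $R(m_t')\ge\frac\epsilon2s_t^{\epsilon-1}(e_t/d_t)^2$, which gives the first inequality. The second holds because $s_t^{1-\epsilon}d_t=(s_td_t)^{1-\epsilon}d_t^\epsilon\le1$.
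\end{proof}

\begin{lem}\label{lengths}
For $\kappa>0$ and $\theta\in[0,1]$, we have $\sum_ts_t^\theta d_t^{1+\kappa}\le1/(\kappa\ln2)$.
\end{lem}

\begin{proof}
Let $\mu$ be either Lebesgue measure or $\nu$, and let $\Psi(I)=\mu(I)|I|^\kappa$. Each child $I$ of $I_t$ satisfies $\ell_t^\kappa-|I|^\kappa\ge\kappa d_t^\kappa w(I)$. Both children have $w\ge d_t/\ell_t$, and the shorter child $I'$ has $w\ge\ln2$. Therefore
\[
-\nabla_t\Psi\ge\kappa d_t^\kappa\ln2\cdot\max\big(\mu(I'),\ \mu(I_t)d_t/\ell_t\big).
\]
The maximum equals $d_t$ for Lebesgue measure, and is at least $s_td_t$ for $\nu$. By \eqref{tele}, the left sides sum to at most $1$. This proves the cases $\theta=0$ and $\theta=1$. The others follow from $s^\theta\le1-\theta+\theta s$.
\end{proof}

\begin{lem}\label{cs}
For $\kappa>0$ and $0\le a\le\epsilon/2$, we have $\sum_te_ts_t^ad_t^\kappa\le(\epsilon\kappa\ln2)^{-1/2}$.
\end{lem}

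\begin{proof}
By \eqref{holder} and \eqref{tele}, $\sum_t\nabla_tJ\le1$. The Cauchy--Schwarz inequality and the last two lemmas give
\[
\Big(\sum_te_ts_t^ad_t^\kappa\Big)^2\le\sum_t\frac{e_t^2}{s_t^{1-\epsilon}d_t}\cdot\sum_ts_t^{1-\epsilon+2a}d_t^{1+2\kappa}\le\frac2\epsilon\cdot\frac1{2\kappa\ln2}.\qedhere
\]
\end{proof}

For the lower bound, the adversary queries dyadic midpoints, as in \cite{long,g21}. We observe that it can make the slopes follow any prescribed dyadic martingale. This links the problem to the maximal variation of martingales \cite{mz,demeyer,neyman}. From now on, $\xi_1,\xi_2,\ldots$ are independent uniform signs.

\begin{lem}\label{dyadic}
Let $1<q\le\infty$, let $g$ be a function of $\xi_1,\ldots,\xi_n$ with $\|g\|_q\le1$, and let $g_k=\E[g\mid\xi_1,\ldots,\xi_k]$. Then
\[
\opt_p(\F_q)\ge\frac12\sum_{k=1}^n2^{-k\delta}\,\E|g_k-g_{k-1}|^p .
\]
\end{lem}

\begin{proof}
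The adversary reveals $f(0)=0$ and $f(1)=g_0$. After stage $k$, the dyadic intervals of length $2^{-k}$ will be labeled bijectively by the sign strings of length $k$, so that the chord over the interval labeled $u$ has slope $g_k(u)$.

In stage $k$, the adversary queries the midpoint of each interval from stage $k-1$. If the interval has label $u$, its halves may receive the labels $(u,1)$ and $(u,-1)$ in either order, since the two slopes average to $g_{k-1}(u)$. The two resulting midpoint values differ by $2\cdot2^{-k}|g_k(u,1)-g_{k-1}(u)|$, and the adversary reveals the one farther from the prediction. So stage $k$ contributes at least $2^{k-1}2^{-kp}\,\E|g_k-g_{k-1}|^p$. The derivative of the final piecewise linear interpolant has the distribution of $g$, so this interpolant lies in $\F_q$.
\end{proof}

Let $M_s(\theta)=\frac12[(1+\theta)^s+(1-\theta)^s]$. For $\theta_1,\ldots,\theta_n\in[0,1]$, taking $g$ proportional to $\prod_k(1+\theta_k\xi_k)$ gives
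\begin{equation}\label{riesz}
\opt_p(\F_q)\ge\frac12\prod_{j=1}^nM_q(\theta_j)^{-p/q}\cdot\sum_{k=1}^n2^{-k\delta}\theta_k^p\prod_{j<k}M_p(\theta_j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{order}]
Let $\kappa=\min(\delta,\epsilon/2)$. On interior trials, $e_t^p\le e_t^{1+\kappa}\le\sqrt2\,e_t(s_td_t)^\kappa$. By Lemma \ref{cs}, LININT has total error at most $1+\sqrt{2/(\epsilon\kappa\ln2)}$, which is the upper bound.

For $\delta\ge\epsilon$, the lower bound is \eqref{gzlower}. For $\delta<\epsilon$, apply \eqref{riesz} with $n=\lceil1/\delta\rceil\le2/\delta$ and every $\theta_k$ equal to $\theta=(n\epsilon)^{-1/2}\le1$. From $(1\pm\theta)^\epsilon\le1\pm\epsilon\theta$ we get $M_q(\theta)\le1+\epsilon\theta^2=1+1/n$. Also $M_p(\theta)\ge1$, $2^{-k\delta}\ge\frac14$ and $\theta^\delta\ge n^{-1/n}\ge\frac12$. Hence
\[
\opt_p(\F_q)\ge\frac{n\theta}{16\e^2}\ge\frac1{16\e^2\sqrt{\delta\epsilon}}.\qedhere
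\]
\end{proof}

\section{Weighted Interpolation}\label{s3}

When $q$ is close to $1$, the adversary can hide a steep ramp and make the learner search for it. Our algorithm pays for each error by a decrease in the logarithm of the length of the cell holding the ramp. Comparing a loss with logarithmic loss in this way is in the spirit of Vovk's aggregating algorithm \cite{vovk}.

\begin{defin}
The algorithm $\WINT_p$ uses the weights
\[
\beta(I_t^\pm)=\frac{w(I_t^\pm)^{1/p}}{w(I_t^-)^{1/p}+w(I_t^+)^{1/p}} .
\]
\end{defin}

By \eqref{cp}, these weights satisfy $\beta(I)^p\le c_pw(I)$. We first estimate $c_p$.

\begin{lem}\label{cplem}
We have $c_p=1/(2^p\ln2)$ for $p\le2$, and $c_p=\Theta(1/(p\ln p))$ for $p\ge2$.
\end{lem}

\begin{proof}
By symmetry take $\lambda\le\frac12$, and write $T=\ln\frac1\lambda$ and $T'=\ln\frac1{1-\lambda}$. The function $x\ln(1/x)/(1-x)$ increases on $(0,1)$, so $\lambda^2T\le(1-\lambda)^2T'$. This says that $\sqrt T+\sqrt{T'}$ has nonpositive derivative in $\lambda$, so it is at least $2\sqrt{\ln2}$. Convexity of $x^{2/p}$ now shows that $\lambda=\frac12$ is a minimizer in \eqref{cp} for all $p\le2$.

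Let $p\ge2$. At $T=p\ln p$ we have $T'\le\frac43\lambda\le Tp^{-p}$, so $1/c_p\le(1+1/p)^pT\le\e p\ln p$. Conversely, either $T\ge\frac12p\ln p$, or else $T'\ge\lambda\ge p^{-p/2}$ and
\[
(T^{1/p}+T'^{1/p})^p\ge(1+p^{-1/2})^p\ln2\ge2^{\sqrt p}\ln2 .
\]
Thus $1/c_p=\Omega(p\ln p)$.
\end{proof}

\begin{lem}\label{wint}
For $f\in\F_1$, the errors of $\WINT_p$ satisfy
\[
\sum_{t\ge1}e_t^p\le2+\frac1{2^p-2}+c_p\sum_{I}w(I)\nu(I)^p ,
\]
where the last sum is over all cells.
\end{lem}

\begin{proof}
On an interior trial, let $U\ge u$ be the values of $\nu$ on the two children, with $U=\nu(I')$. By \eqref{signed}, $e_t\le\beta(I')U+u$. Since $(x+u)^p-x^p$ is nondecreasing in $x$,
\[
e_t^p\le c_pw(I')U^p+G_t+u^p,\qquad\text{where }G_t=(U+u)^p-U^p-u^p\ge(2^p-2)u^p .
\]
By \eqref{tele} applied to $\nu^p$, we have $\sum_tG_t\le1$. Summing, and adding $1$ for the exterior trials, proves the lemma.
\end{proof}

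The remaining sum does not depend on the algorithm. We give a simple bound for it and then an asymptotically sharp one.

\begin{lem}\label{layer}
Let $p\ge q$ and $f\in\F_q$. Then $\sum_Iw(I)\nu(I)^p\le q/(p\epsilon)$. If also $p\le r$, then for all $\eta\in(0,1)$,
\[
\sum_Iw(I)\nu(I)^p\le\frac{\eta^{p-q}}\epsilon+\ln\frac1\eta+\Gamma(1+r/p)^{p/r}.
\]
\end{lem}

\begin{proof}
For $s\ge0$, let $\mathcal C_s$ consist of the non-root cells $I$ with $|I|\le\e^{-s}<|\text{parent of }I|$. These cells are disjoint, so by \eqref{holder},
\[
\sum_{I\in\mathcal C_s}\nu(I)^p\le\Big(\sum_{I\in\mathcal C_s}\nu(I)^q\Big)^{p/q}\le\e^{-s\epsilon p/q}.
\]
The set of $s$ with $I\in\mathcal C_s$ has length $w(I)$. Integrating over $s$ gives the first bound.

Call $I$ \emph{heavy} if $\nu(I)>\eta$. By the first bound with exponent $q$, the other cells contribute at most $\eta^{p-q}/\epsilon$. Let $W(x)$ be the sum of $w(I)$ over the heavy cells containing $x$. Minkowski's integral inequality and H\"older's inequality give
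\[
\sum_{I\text{ heavy}}w(I)\nu(I)^p\le\Big(\int_0^1|f'|\,W^{1/p}\Big)^p\le\|W\|_{r/p}.
\]
If $x$ is not an input and $W(x)>s$, then $x$ lies in a heavy cell shorter than $\e^{-s}$. The maximal such cells are disjoint, so there are at most $1/\eta$ of them, and $|\{W>s\}|\le\e^{-s}/\eta$. Thus $W$ is stochastically dominated by $\ln(1/\eta)$ plus a standard exponential variable. The triangle inequality in $L^{r/p}$ finishes the proof.
\end{proof}

For the lower bound we bias the binary search that proves \eqref{gzlower} in \cite{gz}.

\begin{lem}\label{search}
For $1<q<\infty$, we have $\opt_p(\F_q)\ge c_pq/(\e p\epsilon)$.
\end{lem}

\begin{proof}
Let $\lambda\le\frac12$ attain the minimum in \eqref{cp}, and define $T\ge T'$ as in Lemma \ref{cplem}. Then $(c_pT)^{1/p}+(c_pT')^{1/p}=1$. Put $b=\e^{-1/p}$ and $L=q/(p\epsilon)$.

The adversary reveals $f(0)=0$ and then $f(1)=\pm b$, forcing an error of at least $b$. Say that $f(1)=b$. It maintains an active cell $I$ with endpoint values $0$ and $b$, and splits it at the fraction $\lambda$ from the left. The answer $b$ makes the left child active, and the answer $0$ makes the right child active. The two possible errors sum to at least $b$. So one answer gives $e_t^p\ge c_pb^pw(I')$, where $I'$ is the new active cell.

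The adversary continues as long as $\ln(1/|I|)\le L-T$. At the end, $L-T<\ln(1/|I|)\le L$, so the piecewise linear interpolant has $\int|f'|^q\le b^q\e^{\epsilon L}=1$. Since $c_pT\le1$, the total error is at least $b^p(1+c_p(L-T))\ge b^pc_pL$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{largep}]
For $p\ge q$, the last three lemmas give
\begin{equation}\label{twosided}
\max\Big(1,\frac{c_pq}{\e p\epsilon}\Big)\le\opt_p(\F_q)\le\mathscr L_p(\WINT_p,\F_q)\le2+\frac1{2^p-2}+\frac{c_pq}{p\epsilon}.
\end{equation}
Now apply Lemma \ref{cplem}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asymp}(i)]
The lower bound is Lemma \ref{search}. For the upper bound, the hypotheses give $p\epsilon\to0$ and $N:=\delta/(p\epsilon)\to\infty$. Apply the second bound of Lemma \ref{layer} with $\eta^{p-q}=\epsilon/\delta$, and multiply it by $p\epsilon$. The first term becomes $1/N\to0$. The second becomes $(1+o(1))(\ln p+\ln N)/N$, which tends to $0$ because $(\ln p)/N\le p\epsilon$. The third tends to $1/\e$ by Stirling's formula, as $r/p=q/(p\epsilon)\to\infty$. Finally, $2+1/(2^p-2)=O(1+1/\delta)=o(c_p/(p\epsilon))$ by Lemma \ref{cplem} and the hypotheses. The result follows from Lemma \ref{wint}.
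\end{proof}

\section{The Gaussian Regime}\label{s4}

In this section we prove Theorem \ref{asymp}(ii). For an interior trial, let $\chi_t$ equal $1-\lambda_t$ on $I_t^-$, $-\lambda_t$ on $I_t^+$, and $0$ elsewhere. By \eqref{signed}, the signed error of LININT is $\int f'\chi_t$. So a weighted sum of errors is the integral of $f'$ against a martingale. De Meyer \cite{demeyer} used this kind of duality to explain the normal distribution in a theorem of Mertens and Zamir \cite{mz}. Here the adversary also chooses the partition, and the depth is unbounded. The next inequality shows that uneven splits do not help.

\begin{lem}\label{entropy}
For $a\in(0,1]$ and $\lambda\in(0,1)$,
\[
\lambda(1-\lambda^a)+(1-\lambda)\big(1-(1-\lambda)^a\big)\ge4(1-2^{-a})\lambda(1-\lambda).
\]
Consequently, $H(\lambda)\ge4\lambda(1-\lambda)\ln2$.
\end{lem}

\begin{proof}
The function $g(x)=(1-(1-x)^a)/x$ has nonnegative Taylor coefficients, so it is convex on $(0,1)$. The first claim is $g(1-\lambda)+g(\lambda)\ge2g(\frac12)$. For the second, divide by $a$ and let $a\to0$.
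\end{proof}

We now bound the martingale using a Bellman function, a method going back to Burkholder \cite{burkholder}. Let $Y$ have density $\frac12\e^{-|y|}$ and be independent of $Z$.

\begin{lem}\label{bellman}
Let $r\ge1$, $0<\kappa\le\frac12$ and $\zeta>0$. Put $\rho=4(1-4^{-\kappa})$ and $C=\E\exp(\sqrt\rho\,(1+|Z|)/\zeta)$. For every input sequence and all signs $\sigma_t$,
\[
\Big\|\sum_{t\text{ interior}}\sigma_t\ell_t^\kappa\chi_t\Big\|_r\le\frac C{\sqrt\rho}\,\|Z+\zeta Y\|_r .
\]
\end{lem}

\begin{proof}
For $v\ge0$, let $B(z,v)=\E|z+\sqrt vZ+\zeta Y|^r$. Then $B(z,v)\ge|z|^r$ and $B_v=\frac12B_{zz}\ge0$. The function $B_{zz}(\cdot,v)$ is the convolution of a nonnegative measure with the density of $\zeta Y$. It is therefore continuous, and $B_{zz}(z',v)\le\e^{|z'-z|/\zeta}B_{zz}(z,v)$. Also $B_{zz}(z,v)=\E B_{zz}(z+\sqrt{v-v'}Z,v')$ for $0\le v'\le v$. Hence, if $|z'-z|\le\sqrt\rho$ and $0\le v-v'\le\rho$, then
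\begin{equation}\label{harnack}
B_{zz}(z',v)\le CB_{zz}(z,v),\qquad B_{zz}(z',v')\ge C^{-1}B_{zz}(z,v).
\end{equation}

For a cell $I$, let $z(I)$ be the constant value inside $I$ of $C^{-1}\sqrt\rho\sum_{t:\,I_t\supsetneq I}\sigma_t\ell_t^\kappa\chi_t$. Let $\Psi(I)=|I|\,B(z(I),|I|^{2\kappa})$. We claim that $\nabla_t\Psi\le0$.

Write $z=z(I_t)$, $v=\ell_t^{2\kappa}\le1$ and $Q=B_{zz}(z,v)$. Let the children have relative lengths $\pi_1,\pi_2$ and values $z+u_1,z+u_2$. Then
\[
|u_i|\le\sqrt\rho,\qquad\sum_i\pi_iu_i=0,\qquad\sum_i\pi_iu_i^2=C^{-2}\rho v\pi_1\pi_2 .
\]
Let $b_i=\min(1-\pi_i^{2\kappa},\rho)$. We have $\sum_i\pi_ib_i\ge\rho\pi_1\pi_2$. This is immediate if some $b_i=\rho$, and is Lemma \ref{entropy} otherwise. Monotonicity in $v$, Taylor's theorem and \eqref{harnack} give
\[
B(z+u_i,v\pi_i^{2\kappa})\le B(z+u_i,v-vb_i)\le B(z,v)+B_z(z,v)u_i+\frac{CQ}2u_i^2-\frac Q{2C}vb_i .
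\]
Averaging with the weights $\pi_i$ proves the claim. By \eqref{tele}, $\sum_{I\text{ leaf}}|I|\,|z(I)|^r\le B(0,1)$, which is the desired inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{asymp}(ii)]
We use the standard facts that $\|Y\|_r\le r$, that $\|Z\|_r=\Theta(\sqrt r)$, and that $\|Z\|_r\sim\sqrt{r/\e}$ as $r\to\infty$. In particular, the claimed value has order $\sqrt{r/\delta}$.

For the upper bound, run LININT and fix $\eta\in(0,1)$. Put $\epsilon_0=\min(\epsilon,1)\ge1/r$. An interior trial with $e_t>\ell_t^{1-\eta}$ satisfies
\[
e_t^p\le e_t\big(e_t/\ell_t^{1-\eta}\big)^{\epsilon_0/2}\le\sqrt2\,e_ts_t^{\epsilon_0/2}d_t^{\eta\epsilon_0/2}.
\]
By Lemma \ref{cs} for $\F_{1+\epsilon_0}$, these trials contribute $O(r/\sqrt\eta)=o(\sqrt{r/\delta})$. The other interior trials satisfy $e_t^p\le e_t\ell_t^\kappa$ with $\kappa=(1-\eta)\delta$. Let $\sigma_t$ be the sign of $\int f'\chi_t$. Lemma \ref{bellman} with $\zeta=\eta/\sqrt r$ gives
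\[
\sum_te_t\ell_t^\kappa=\int_0^1f'\sum_t\sigma_t\ell_t^\kappa\chi_t\le\frac C{\sqrt\rho}\,(1+O(\eta))\|Z\|_r .
\]
Here $\rho\sim8(1-\eta)\delta\ln2$, and $C\to1$ because $r\delta\to0$. Letting $\eta\to0$ proves the upper bound.

For the lower bound, let $n=\lceil\delta^{-2}\rceil$ and $X=\sum_{k=1}^n2^{-k\delta}\xi_k$. Its variance is $\sigma^2\sim1/(2\delta\ln2)$. Choose $g$ with $\|g\|_q\le1$ and $\E[gX]=\|X\|_r$. We have $\E|g_k-g_{k-1}|\ge\E[g\xi_k]$, and $x^p\ge\delta^\delta(x-\delta)$ for all $x\ge0$. Since $\delta\sum_k2^{-k\delta}<2$, Lemma \ref{dyadic} gives
\[
\opt_p(\F_q)\ge\tfrac12\delta^\delta(\|X\|_r-2).
\]
It remains to show that $\|X\|_r\ge(1-o(1))\sigma\|Z\|_r$. Passing to subsequences, we may assume that $r$ has a limit in $[1,\infty]$. If the limit is finite, the claim follows from the central limit theorem and Fatou's lemma.

If $r\to\infty$, let $\theta_k=2^{-k\delta}/(\sigma\sqrt\epsilon)$ and $G=\prod_k(1+\theta_k\xi_k)$. Then $\max_k\theta_k\to0$ and $\sum_k\theta_k^2=1/\epsilon$. Taylor's theorem gives $M_q(\theta)\le1+q\epsilon\theta^2/(2-2\theta)$, so $\|G\|_q\le\e^{1/2+o(1)}$. As $\E[GX]=\sigma/\sqrt\epsilon$, H\"older's inequality gives $\|X\|_r\ge(1-o(1))\sigma\sqrt{r/\e}$, as required.
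\end{proof}

\section{The Regime of Comparable $\delta$ and $\epsilon$}\label{s5}

In this section $\epsilon\to0$, and $\tau=\delta/\epsilon$ stays in a compact subset of $(0,\infty)$, on which implied constants may depend.

The function $a_\tau$ is a maximum of affine functions with slopes in $[0,1]$, so it is nondecreasing and $1$-Lipschitz. Taking $\theta=0$ and $\theta=1$ gives $a_\tau(y)\ge\max(y,1/(2\ln2))$. Since $D+\tau h\ge\min(1,\tau)\ln2$, we have $a_\tau(0)=O(1)$. It follows that $\psi$ is defined on all of $\mathbb R$, that it is increasing and convex, and that $\e^{-z}\psi(z)$ is nondecreasing. For $z\ge0$,
\begin{equation}\label{psi}
0\le\psi'(z)-\psi(z)\le a_\tau(0),\qquad\text{and so}\qquad0\le\Phi(\tau)-\e^{-z}\psi(z)\le a_\tau(0)\e^{-z}.
\end{equation}
In particular, $1/(2\e\ln2)\le\psi(1)/\e\le\Phi(\tau)\le a_\tau(0)$. We begin with the lower bound.

\begin{lem}\label{cornerlower}
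We have $\epsilon\opt_p(\F_q)\ge\Phi(\tau)-o(1)$.
\end{lem}

\begin{proof}
Fix $L>0$, on which constants in this proof may depend. Starting from $z_0=0$, let $\theta_k$ attain the maximum defining $a_\tau(\psi(z_{k-1}))$, and set
\[
z_k=z_{k-1}+\epsilon D(\theta_k)+\delta h(\theta_k),\qquad u_k=\exp\Big(-\delta\sum_{j\le k}h(\theta_j)\Big).
\]
Stop at the first $n$ with $z_n\ge L$, so that $n=O(1/\epsilon)$. As $\psi'$ is Lipschitz on $[0,L+1]$,
\[
\psi(z_k)=\psi(z_{k-1})+\epsilon\theta_k/2+\delta h(\theta_k)\psi(z_{k-1})+O(\epsilon^2).
\]
Multiplying by $u_k$ gives $u_k\psi(z_k)-u_{k-1}\psi(z_{k-1})=\epsilon u_{k-1}\theta_k/2+O(\epsilon^2)$. Hence
\[
\frac\epsilon2\sum_{k=1}^nu_{k-1}\theta_k=u_n\psi(z_n)+O(\epsilon).
\]
Uniformly in $\theta\in[0,1]$, we have $\theta^p=\theta+O(\delta)$ and $\ln M_{1+s}(\theta)=sD(\theta)+O(s^2)$ as $s\to0^+$. Thus
\[
2^{-k\delta}\prod_{j<k}M_p(\theta_j)=(1+O(\epsilon))u_{k-1},\qquad\prod_{j\le n}M_q(\theta_j)^{-p/q}=(1+O(\epsilon))\frac{\e^{-z_n}}{u_n}.
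\]
By \eqref{riesz}, $\epsilon\opt_p(\F_q)\ge\e^{-z_n}\psi(z_n)-O(\epsilon)$. Now use \eqref{psi} and let $L\to\infty$.
\end{proof}

This adversary uses only midpoints and symmetric pairs of answers. The next lemma is the reason that nothing else does better. Write $\KL(\alpha\|\lambda)=\alpha\ln\frac\alpha\lambda+(1-\alpha)\ln\frac{1-\alpha}{1-\lambda}$.

\begin{lem}\label{onestep}
Suppose that $a,b\ge0$ satisfy $aD(\theta)+bh(\theta)\ge\theta/2$ for all $\theta\in[0,1]$. Then for each $\lambda\in(0,1)$ there is $\hat\alpha\in[0,1]$ such that
\[
|\alpha-\hat\alpha|\le a\KL(\alpha\|\lambda)+bH(\alpha)\qquad\text{for all }\alpha\in[0,1].
\]
\end{lem}

\begin{proof}
Taking $\theta=1$ gives $a\ln2\ge\frac12$, so the hypothesis also holds with $b$ replaced by $a$. We may therefore assume that $b\le a$.

Call the right side $R(\alpha)$. Compact intervals that meet pairwise have a common point, and projecting that point onto $[0,1]$ only helps. So it suffices to show that $\frac12[R(c-x)+R(c+x)]\ge x$ whenever $0<x\le\min(c,1-c)$. A direct calculation gives
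\[
\tfrac12[R(c-x)+R(c+x)]=a\KL(c\|\lambda)+(a-b)S+bH(c),\qquad S=cD\Big(\frac xc\Big)+(1-c)D\Big(\frac x{1-c}\Big).
\]
Put $v=4c(1-c)$ and $\theta=2x/v\le1$. Since $D(\theta)=\sum_{j\ge1}\theta^{2j}/(2j(2j-1))$, convexity gives
\[
S=v\sum_{j\ge1}\frac{\theta^{2j}}{2j(2j-1)}\cdot\frac{(2-2c)^{2j-1}+(2c)^{2j-1}}2\ge vD(\theta).
\]
By Lemma \ref{entropy}, $H(c)\ge v\ln2$. So the average above is at least $v[aD(\theta)+bh(\theta)]\ge v\theta/2=x$.
\end{proof}

\begin{lem}\label{cornerupper}
We have $\epsilon\opt_p(\F_q)\le\Phi(\tau)+o(1)$.
\end{lem}

\begin{proof}
Fix $\eta\in(0,\frac12)$, and assume that $\delta\le1$. We define a potential, estimate its increments, and then specify the algorithm.

\emph{The potential.} For $\eta\ell\le\mu\le2$, let
\[
z(\ell,\mu)=\epsilon\ln\frac\mu{\eta\ell}+\delta\ln\frac2\mu\ge0,\qquad\Psi(\ell,\mu)=\epsilon^{-1}\mu^p\psi(z(\ell,\mu)).
\]
Give each cell the mass $\mu(I)=|\Delta(I)|+\eta|I|$, and let $\Psi(I)=\Psi(|I|,\mu(I))$. By \eqref{psi}, $0\le\Psi(\ell,\mu)\le\epsilon^{-1}\Phi(\tau)2^\delta\eta^{-\epsilon}\mu^q\ell^{-\epsilon}$. By H\"older's inequality, $\mu(I)^q|I|^{-\epsilon}\le\int_I(|f'|+\eta)^q$. So \eqref{tele} gives
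\begin{equation}\label{budget}
\sum_t\nabla_t\Psi\le\epsilon^{-1}\Phi(\tau)\,2^\delta\eta^{-\epsilon}(1+\eta)^q .
\end{equation}
Using \eqref{psi} and $\tau\le1/\epsilon$, we also have
\begin{equation}\label{dmu}
\partial_\mu\Psi=\mu^\delta\big[p\psi/\epsilon+(1-\tau)\psi'\big]\ge-2\tau a_\tau(0).
\end{equation}

\emph{The increments.} Consider an interior trial. Write $\mu=\mu(I_t)$, $z=z(\ell_t,\mu)$, $a=\psi'(z)$ and $b=\tau(\psi'(z)-\psi(z))$. The learner knows these numbers, and by the definition of $a_\tau$ the pair $(a,b)$ satisfies the hypothesis of Lemma \ref{onestep}.

Let $\bar y$ be the projection of $f(x_t)$ onto the interval between the two endpoint values of $I_t$, and let $\omega_t=|f(x_t)-\bar y|$. Then $\nabla_t|\Delta|=2\omega_t$, so $\sum_t\omega_t\le\frac12$. Replacing $f(x_t)$ by $\bar y$ lowers the mass of each child by $\omega_t$. The resulting left and right masses are $\alpha_1\mu$ and $\alpha_2\mu$, where $\alpha_i>0$ and $\alpha_1+\alpha_2=1$. Put $(\pi_1,\pi_2)=(\lambda_t,1-\lambda_t)$. By \eqref{dmu}, $\nabla_t\Psi\ge\mu^pG-O(\omega_t)$, where
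\[
\epsilon G=\sum_{i=1}^2\alpha_i^p\,\psi\Big(z+\epsilon\ln\frac{\alpha_i}{\pi_i}+\delta\ln\frac1{\alpha_i}\Big)-\psi(z).
\]
As $\e^{-z}\psi(z)$ is nondecreasing, the $i^{\text{th}}$ term is at least $\alpha_i\psi(z+\epsilon\ln(\alpha_i/\pi_i))$. Bounding $\psi$ below by its tangent at $z$ then gives
\begin{equation}\label{G1}
G\ge a\KL(\alpha_1\|\lambda_t)\ge0 .
\end{equation}
Alternatively, we can apply the tangent bound directly and use $0\le\alpha_i-\alpha_i^p\le\delta\alpha_i\ln(1/\alpha_i)$. Call the trial \emph{balanced} if $\lambda_t\in[\eta,1-\eta]$. Since $\alpha\ln\alpha$ and $\alpha\ln^2\alpha$ are bounded on $(0,1]$, on balanced trials we obtain
\begin{equation}\label{G2}
\begin{split}
G&\ge-\tau\psi(z)H(\alpha_1)+a\sum_i\alpha_i^p\Big(\ln\frac{\alpha_i}{\pi_i}+\tau\ln\frac1{\alpha_i}\Big)\\
&\ge a\KL(\alpha_1\|\lambda_t)+bH(\alpha_1)-O_\eta(a\delta).
\end{split}
\end{equation}

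\emph{The algorithm.} On a balanced trial with $a\le\delta^{-1/2}$, take $\hat\alpha$ from Lemma \ref{onestep}. On a balanced trial with $a>\delta^{-1/2}$, take $\hat\alpha=\lambda_t$. In the latter case, Pinsker's inequality gives
\[
|\alpha_1-\hat\alpha|\le2a(\alpha_1-\lambda_t)^2+\frac1{8a}\le a\KL(\alpha_1\|\lambda_t)+\sqrt\delta .
\]
So by \eqref{G1} and \eqref{G2}, both cases give $|\alpha_1-\hat\alpha|\le G+O_\eta(\sqrt\delta)$.

The value $\bar y$ is a known affine function of $\alpha_1$, with slope $\pm\mu$. The learner evaluates this function at $\hat\alpha$ and predicts the projection of the result onto the interval between the endpoint values. Then $e_t\le1$ and $e_t=|\bar y-\hat y_t|+\omega_t$, so
\begin{equation}\label{balanced}
e_t^p\le\mu^p|\alpha_1-\hat\alpha|+2\omega_t\le\nabla_t\Psi+O(\omega_t)+O_\eta(\sqrt\delta)\mu^p .
\end{equation}
On an unbalanced trial, the learner predicts the value at the nearer endpoint. Then $e_t\le\nu(I')$ for a child $I'$ with $w(I')\ge\ln(1/\eta)$, and $\nabla_t\Psi\ge-O(\omega_t)$ by \eqref{G1}.

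\emph{The total error.} Lemma \ref{layer}, applied to the class $\F_{\min(p,q)}$, gives $\sum_Iw(I)\nu(I)^p=O(1/\epsilon)$. So the unbalanced trials contribute $O(1/(\epsilon\ln(1/\eta)))$. The same bound holds for $\tilde\nu(I)=\frac12\int_I(|f'|+\eta)$ in place of $\nu$. On a balanced trial, both children have $w\ge\eta$ and one has $\tilde\nu\ge\mu(I_t)/4$. So the sum of $\mu(I_t)^p$ over balanced trials is $O_\eta(1/\epsilon)$. By \eqref{budget} and \eqref{balanced},
\[
\epsilon\sum_{t\ge1}e_t^p\le\Phi(\tau)2^\delta\eta^{-\epsilon}(1+\eta)^q+O\Big(\frac1{\ln(1/\eta)}\Big)+O_\eta(\sqrt\delta)+O(\epsilon).
\]
Let $\epsilon\to0$ and then $\eta\to0$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{asymp}]
Lemmas \ref{cornerlower} and \ref{cornerupper} give part (iii). Now suppose that $\opt_p(\F_q)\to\infty$ and that no subsequence satisfies (ii), so $r\delta$ is bounded away from $0$. If $\epsilon$ were bounded away from $0$ on a subsequence, then $\delta$ would be too, and $\opt_p(\F_q)$ would be bounded there by Theorems \ref{order} and \ref{largep} and monotonicity in $q$. So $\epsilon\to0$, and $\delta/\epsilon$ is bounded away from $0$. Either a subsequence satisfies (iii), or $\delta/\epsilon\to\infty$. In the latter case Theorem \ref{largep} forces $\epsilon p^2\ln(2p)\to0$, which is (i).
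\end{proof}

\section{The Threshold for $\opt_p(\F_q)=1$}\label{s6}

Fix $\gamma\in(0,1)$ and let $p\to\infty$. Implied constants may depend on $\gamma$. The threshold turns out to be the point at which the adversary can afford a second error that is nearly as large as the first.

\begin{lem}\label{thlower}
If $\epsilon=(1-\gamma)/(p^2\log_2p)$ and $p$ is large, then $\opt_p(\F_q)>1$.
\end{lem}

\begin{proof}
Let $\theta=1/(p\ln p)$, $N=\lceil\theta^{-p}\rceil+1$ and $b=N^{-\epsilon/q}$. As in Lemma \ref{search}, the adversary forces an error of at least $b$ while revealing, say, $f(0)=0$ and $f(1)=b$. It then queries $1/N,2/N,\ldots,(N-1)/N$ in order. It answers $0$ if the prediction is at least $\theta b$. Otherwise it answers $b$ and stops.

The final interpolant is a single ramp of height $b$ and width $1/N$, so it lies in $\F_q$. Since $(N-1)\theta^p\ge1$, the total error is at least $b^p(1+(1-\theta)^p)$. As $\ln N\sim p\ln p$, this tends to $2^{-(1-\gamma)}\cdot2>1$.
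\end{proof}

\begin{lem}\label{thupper}
If $\epsilon=(1+\gamma)/(p^2\log_2p)$ and $p$ is large, then $\opt_p(\F_q)\le1$.
\end{lem}

\begin{proof}
Fix $\eta\in(0,1)$ and $\Lambda$ with $1<\Lambda<(1+\gamma)(1-\eta)^2$, and let $p_1=(1-\eta)p$. For a root $K$, write $b=|\Delta(K)|$ and $E=\int_K|f'|^q$, so that $b^q\le E\le1$. Inside $K$, the learner uses LININT if $b^q\ge1-\epsilon^3$, and $\WINT_{p_1}$ otherwise. The roots are disjoint, so it suffices to prove that
\begin{equation}\label{goal}
b^p+\sum_{t:\,I_t\subseteq K}e_t^p\le E .
\end{equation}
We may assume that $E>0$. All sums below run over the interior trials in $K$.

Suppose first that $b^q\ge1-\epsilon^3$, and let $g=E-b^q\le\epsilon^3$. Lemma \ref{action} and telescoping inside $K$ give $\sum e_t^2\le2g/\epsilon$. So $\sum e_t^p\le\sum e_t^4\le4g^2/\epsilon^2\le g$, which proves \eqref{goal}.

Now suppose that $b^q<1-\epsilon^3$. Applying \eqref{twosided} to a function with derivative $E^{-1/q}f'\mathbf 1_K$ gives $\sum e_t^{p_1}=O(E^{p_1/q})=O(E)$. Let $\zeta=p^{\eta-1}$, and call an error \emph{large} if it exceeds $1-\zeta$. The errors that are not large contribute at most
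\[
(1-\zeta)^{\eta p}\,O(E)\le\exp(-\eta p^\eta)\,O(E)\le\epsilon^3E .
\]
Since $b^p\le b^{2q}\le(1-\epsilon^3)E$, we are done if there is no large error.

Suppose that there are $k\ge1$ large errors. By \eqref{signed}, each comes from a trial with children $I',I''$ such that $\nu(I')>1-\zeta$ and $\nu(I'')<\zeta$. Then $1-\zeta<e_t\le1-(1-\zeta)\beta(I'')$, so $\beta(I'')/\beta(I')\le3\zeta$. As $w(I'')\ge\e^{-w(I')}$, the definition of the weights gives $\e^{-w(I')}/w(I')\le(3\zeta)^{p_1}$. Hence
\[
w(I')\ge w_0,\qquad\text{where }w_0=(1-o(1))(1-\eta)^2p\ln p .
\]
The $k$ cells $I'$ are distinct, and they are nested because each has $\nu>\frac12$. So the smallest, $I_*$, has length at most $\e^{-kw_0}$.

Apply H\"older's inequality on $I_*$ and on $K\setminus I_*$, and use $x^q\e^{\epsilon y}\ge x+\epsilon(xy-1/\e)$ for $x\ge0$. This gives
\[
1\ge E\ge\nu(I_*)^q\e^{\epsilon kw_0}+\big(\nu(K)-\nu(I_*)\big)^q\ge\nu(K)+\epsilon\big((1-\zeta)kw_0-1\big).
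\]
Now $p\epsilon\to0$ and $p\epsilon w_0\to(1+\gamma)(1-\eta)^2\ln2$. So for large $p$, uniformly in $k\ge1$, we have $\nu(K)^p\le2^{-k\Lambda}$. Each large error is at most $\nu(K)$, and so is $b$. The left side of \eqref{goal} is therefore at most
\[
(k+1)2^{-k\Lambda}+\epsilon^3\le2^{1-\Lambda}+\epsilon^3 .
\]
Since $E\ge\nu(K)^q\ge(1-\zeta)^2\to1$, this proves \eqref{goal} for large $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
The first statement follows from the two lemmas, because $\opt_p(\F_q)$ is at least $1$ and is nonincreasing in $q$. By \eqref{gzlower}, the infimum in the second statement tends to infinity as $\epsilon\to0$. It therefore satisfies $p^2\log_2p\sim1/\epsilon$, which gives the stated formula.
\end{proof}

\section{Discussion}\label{s7}

The order of $\opt_p(\F_q)$ is now known for all $p,q>1$, and so is its leading constant wherever it is large. Exact values greater than $1$ remain unknown. A first step would be to find the second-order terms in Theorem \ref{asymp}. For example, is $\opt_{1+\delta}(\F_2)-(8\delta\ln2)^{-1/2}$ bounded as $\delta\to0$? Likewise, Theorem \ref{threshold} is asymptotic, and the exact threshold for a fixed $q\in(1,2)$ is open.

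Our three regimes use three different algorithms, two of which depend on $p$. It would be interesting to know whether an algorithm that knows neither exponent can attain the optimal order everywhere.

Finally, Xie \cite{xie} introduced a model in which the adversary may lie a bounded number of times, and found the order of its worst-case error for $p,q\ge2$. The joint dependence on $p$, $q$ and the number of lies is open for smaller exponents.

\begin{thebibliography}{99}
\bibitem{angluin} D. Angluin, Queries and concept learning. \textit{Machine Learning} \textbf{2} (1988) 319--342.
\bibitem{burkholder} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms. \textit{Annals of Probability} \textbf{12} (1984) 647--702.
\bibitem{demeyer} B. De Meyer, The maximal variation of a bounded martingale and the central limit theorem. \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} \textbf{34} (1998) 49--59.
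\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel, Online realizable regression and applications for ReLU networks. arXiv:2602.19172 (2026).
\bibitem{g21} J. Geneson, Sharper bounds for online learning of smooth functions of a single variable. arXiv:2105.14648 (2021).
\bibitem{gsw} J. Geneson, K. Singh, and A. Wang, Online learning of smooth functions on $\mathbb R$. arXiv:2604.03525 (2026).
\bibitem{gz} J. Geneson and E. Zhou, Online learning of smooth functions. \textit{Theoretical Computer Science} \textbf{979} (2023) 114203.
\bibitem{kl} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable. \textit{Theoretical Computer Science} \textbf{148} (1995) 141--156.
\bibitem{littlestone} N. Littlestone, Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \textit{Machine Learning} \textbf{2} (1988) 285--318.
\bibitem{long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable. \textit{Theoretical Computer Science} \textbf{241} (2000) 25--35.
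\bibitem{mz} J.-F. Mertens and S. Zamir, The maximal variation of a bounded martingale. \textit{Israel Journal of Mathematics} \textbf{27} (1977) 252--276.
\bibitem{neyman} A. Neyman, The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164 (2012).
\bibitem{vovk} V. Vovk, Aggregating strategies. \textit{Proceedings of the Third Annual Workshop on Computational Learning Theory} (1990).
\bibitem{xie} W. Xie, Worst-case error bounds for online learning of smooth functions. arXiv:2502.16388 (2025); \textit{Proceedings of the Thirty Ninth Conference on Learning Theory}, PMLR \textbf{336} (2026) 6858--6884. Numbering refers to the arXiv version.
\end{thebibliography}
\end{document}
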